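# On polynomial size approximations of convex chance constraints with a nearly optimal risk guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract** The feasible region of a chance constraint is in general nonconvex, even when every scenario imposes a convex constraint. We ask how closely a tractable convex set can follow this region when the error is measured in the risk level. Consider $n$ variables, a compact convex domain and finitely many closed convex scenario sets. For every fixed $\delta>0$ we construct a convex set, described by polynomially many copies of the scenario constraints, that contains every point of risk at most $\epsilon$ and only points of risk at most $(1+\delta)(n+1)\epsilon$. In the worst case no convex set achieves a factor below $n+1$. The construction is randomized, does not depend on the objective, and gives a linear program for polyhedral data. The degree of the polynomial depends on $\delta$. By sampling, the result extends to linear chance constraints under arbitrary distributions, with size polynomial also in $1/\epsilon$. Our set is an intersection of terms of the kind that describe the grouped quantile closure of Xie and Ahmed. In contrast, no fixed number of rounds of the ungrouped closure gives a bounded factor, even in the plane.

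## 1 Introduction

Consider the chance constrained problem (CCP)

$$\min_x\{f(x):\ x\in S,\ \mathbb P[x\in\mathcal X(\boldsymbol\xi)]\ge 1-\epsilon\},\tag{1}$$

where $\boldsymbol\xi$ is random and $\epsilon\in(0,1)$. Unless stated otherwise, we assume that

- $S\subseteq\mathbb R^n$ is nonempty, compact and convex;
- $\boldsymbol\xi$ takes $N$ values, called scenarios, with positive probabilities $p_1,\dots,p_N$; and
- the set $\mathcal X^i$ of each scenario $i\in[N]:=\{1,\dots,N\}$ is a closed convex subset of $S$.

Throughout, $d:=n+1$ and $p(B):=\sum_{i\in B}p_i$. The *risk* of a point $x\in S$ and the feasible region at level $\theta$ are

$$\nu(x):=p(\{i:x\notin\mathcal X^i\}),\qquad X_\theta:=\{x\in S:\nu(x)\le\theta\}.$$

Since $X_\epsilon$ is nonconvex and (1) is NP-hard, much of the literature replaces $X_\epsilon$ by a convex set. Relaxations give bounds but may admit very risky points. Safe approximations give feasible points but may discard very reliable ones. We seek a set that controls both errors. A convex set $R$ has *risk factor* $\Lambda$ if

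$$X_\epsilon\subseteq R\subseteq X_{\Lambda\epsilon}.\tag{2}$$

Such a set is a relaxation at level $\epsilon$ and a safe approximation at level $\Lambda\epsilon$. The guarantee holds for every objective and survives the addition of any other constraints, including integrality.

Our starting point is the work of Xie and Ahmed [24], who convexify $X_\epsilon$ in the original space using quantile cuts. They describe the closure of these cuts as an intersection of convex hulls of unions of scenario sets. They prove that its iterates converge to $\mathrm{conv}(X_\epsilon)$, strengthen it by grouping scenarios, and show that separation is NP-hard. They leave the strength of the closure as a question for future work. We show that polynomially many grouped terms already have almost the same worst-case risk factor as the convex hull itself.

Earlier guarantees are of a different kind. The CVaR and Bernstein approximations [19] and probabilistic scaling [17] provide the second inclusion in (2), but in general not the first. Sample approximation [16] provides both, with a nonconvex set. A constant risk factor is known for two-sided Gaussian constraints [15], and cost guarantees are known for covering problems [13, 25].

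The closest general results concern a single solution. The minimizer of a convex objective over $O(n/\epsilon)$ sampled constraints has risk at most $\epsilon$ with high probability [4], while a fixed point of risk $\epsilon/n$ survives the sample with constant probability. Similarly, the minimum number of violated inequalities in a linear system can be approximated within $n+1$ (see [2]). Neither result yields a set satisfying (2). We know of no earlier polynomial size construction with risk factor $O(n)$.

We prove the following.

1. For every fixed $\delta>0$, a randomized polynomial time algorithm produces, with high probability, a polynomial size formulation with risk factor $(1+\delta)(n+1)$ (Theorem 3). The degree is $O(\delta^{-6})$ with a very large constant. A variant has factor $100(n+1)$ and small degree.
2. No convex set has a factor below $n+1$ in the worst case (Proposition 1). Any fixed number of rounds of the ungrouped quantile closure has an unbounded factor for $n=2$ (Example 1).
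3. A point of risk $\nu$ is cut off by one fixed inequality that is implied by almost every random group of $O(d\ln d/\nu)$ scenarios. The failure probability has a nearly optimal exponent (Theorem 1).
4. The guarantee carries over to integer variables, to quantiles of convex losses, and to arbitrary distributions when the violation events have finite VC dimension (Section 5).

The third result is the main step. A feasible point may satisfy a random group of $\kappa$ scenarios with probability only about $e^{-\epsilon\kappa}$, so about $e^{\epsilon\kappa}$ groups are needed to retain it. The centerpoint theorem and the sampling bound of [12] give a common inequality when $\kappa$ is of order $d^2/\nu$. At $\nu\approx d\epsilon$ this requires exponentially many groups. Reducing $d^2$ to $d\ln d$ makes the number polynomial, and the sharp exponent gives the constant $1+\delta$.

Several tools are borrowed. Radial isotropic position is due to Tyler [23] and Forster [9], and Cherapanamjeri [6] used it to compute approximate centerpoints. Lemma 2 is related to $\ell_1$ row sampling [7]. The conditioning argument in Theorem 1 is the correlation reduction technique of [20]. Random partitions were used for Tverberg-type theorems in [21]. The shape of our formulation follows Ajtai's depth-three circuits for approximate counting [1], and evaluating a Boolean formula on convex sets appears in [8].

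Section 2 examines the convex hull and the quantile closures. Section 3 proves the result on random groups, and Section 4 builds the formulation. Section 5 gives extensions, and Section 6 lists open questions.

## 2 Risk of the convex hull and of quantile closures

Every convex set satisfying (2) contains $\mathrm{conv}(X_\epsilon)$. The following elementary observation therefore identifies the best possible factor.

**Proposition 1** *We have $\mathrm{conv}(X_\epsilon)\subseteq X_{d\epsilon}$. For every $\epsilon\le 1/d$ there is an instance, with one linear inequality per scenario, in which $\mathrm{conv}(X_\epsilon)$ contains a point of risk $d\epsilon$.*

*Proof* By Carathéodory's theorem, a point of $\mathrm{conv}(X_\epsilon)$ is a convex combination of $d$ points of $X_\epsilon$. It satisfies every scenario that all of them satisfy, so its risk is at most $d\epsilon$.

For the second statement, let $S$ be an $n$-simplex with barycentric coordinates $\lambda_1,\dots,\lambda_d$. Give probability $\epsilon$ to each set $\mathcal X^i=\{x\in S:\lambda_i(x)\le0\}$, and any remaining probability to a scenario that always holds. Every vertex has risk $\epsilon$, and the barycenter has risk $d\epsilon$. $\square$

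By [24], the quantile closures are given by $S^0=S$ and

$$S^r=\bigcap_{\mathbf g\subseteq[N]:\ p(\mathbf g)>\epsilon}\mathrm{conv}\Big[\bigcup_{i\in\mathbf g}(S^{r-1}\cap\mathcal X^i)\Big].\tag{3}$$

Although they converge to $\mathrm{conv}(X_\epsilon)$, no fixed round has a risk factor bounded in terms of $n$.

**Example 1** Let $S\subseteq\mathbb R^2$ be the disk of radius $\sqrt2$ centered at the origin, and let $u_1,\dots,u_N$ be equally spaced unit vectors, with $N\ge4$. Put $\mathcal X^i=\{x\in S:u_i^\top x\le1\}$, $p_i=\epsilon=1/N$ and $\theta=\pi/N$.

Suppose that $S^{r-1}$ contains the centered disk of radius $\sec\varphi$, where $\theta\le\varphi\le\pi/4$. Let $\alpha$ be a unit vector. Each $\mathbf g$ in (3) has at least two elements, so for some $i\in\mathbf g$ the angle $\psi$ between $u_i$ and $\alpha$ is at least $\theta$. Take the boundary point $y$ of the disk at angle $\max\{\varphi,\psi\}$ from $u_i$, on the side of $\alpha$. Then $y\in\mathcal X^i$ and $\alpha^\top y\ge\sec\varphi\cos(\varphi-\theta)$. Hence $S^r$ contains the centered disk of radius

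$$\sec\varphi':=\cos\theta+\tan\varphi\sin\theta.$$

Here $\theta\le\varphi'\le\varphi$ and

$$\Big(\frac{\tan\varphi'}{\sin\theta}\Big)^2\ge2\cos\theta\,\frac{\tan\varphi}{\sin\theta}-1.$$

Starting from $\varphi_0=\pi/4$, induction gives angles $\varphi_r$ with $\varphi_r/\theta\to\infty$ as $N\to\infty$, for each fixed $r$. A point of norm $\sec\varphi_r$ lies in $S^r$ and has risk at least $(\varphi_r/\theta-1)\epsilon$. $\diamond$

## 3 A common cut for random scenario groups

Suppose that $x\in S$ violates the scenarios in $V$. By strict separation, there are vectors $a_i\in\mathbb R^n$ such that

$$a_i^\top(y-x)\ge1\quad\text{for all }y\in\mathcal X^i,\ i\in V.\tag{4}$$

For a set or sequence $\omega$ of scenarios, define

$$H(\omega):=\mathrm{conv}\{a_i:\ i\in V\text{ occurs in }\omega\}.$$

If $\alpha\in H(\omega)$, then the cut $\alpha^\top(y-x)\ge1$ holds for every $y$ that satisfies all scenarios in $\omega$. We look for one $\alpha$ that works for almost all groups $\omega$.

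In this section, $p$ is a positive probability distribution on a finite set $I$, the set $V\subseteq I$ has mass $\nu>0$, and the vectors $a_i\in\mathbb R^n$, $i\in V$, are arbitrary. For a distribution $q$ on $I$, let $q^m$ be the law of $m$ independent draws from $q$.

We first recall radial isotropic position [9, 23], with a proof of the form that we need.

**Lemma 1** *Let finitely many nonzero vectors $b_i\in\mathbb R^d$ have positive weights $\pi_i$ with sum $w$. There are a subspace $W$ of dimension $r\ge1$, a linear isomorphism $T:W\to\mathbb R^r$ and a number $\rho\ge w/d$ such that the vectors $v_i=Tb_i/\|Tb_i\|_2$ satisfy*

$$\sum_{i:\,b_i\in W}\pi_iv_iv_i^\top=\rho I_r.$$

*Proof* Write $\pi(W)$ for the weight of the vectors in $W$. Among the nonzero subspaces maximizing $\pi(W)/\dim W$, choose one of least dimension, and call the ratio $\rho$. Then $\rho\ge w/d$, and every proper nonzero subspace of $W$ has a smaller ratio.

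Identify $W$ with $\mathbb R^r$. We claim that

$$\Phi(G)=\sum_{i:\,b_i\in W}\pi_i\ln(b_i^\top Gb_i)$$

attains its minimum over positive definite matrices $G$ of determinant one. Take a minimizing sequence with eigenvalues $\lambda_1\ge\dots\ge\lambda_r$. After passing to a subsequence, the corresponding orthonormal eigenvectors converge to $e_1,\dots,e_r$. Put

$$W_j=\mathrm{span}(e_{j+1},\dots,e_r),\qquad s_j=\rho(r-j)-\pi(W_j).$$

Then $s_0=s_r=0$, and $s_j>0$ for $0<j<r$. If $b_i\in W_{j-1}\setminus W_j$, then $b_i^\top e_j\ne0$, so $\ln(b_i^\top Gb_i)\ge\ln\lambda_j-O(1)$ along the sequence. Since $\sum_j\ln\lambda_j=0$, summation by parts gives

$$\Phi(G)\ge\sum_{j=1}^{r-1}s_j\ln(\lambda_j/\lambda_{j+1})-O(1).$$

The eigenvalue ratios are therefore bounded, and a subsequence converges to a minimizer $G$.

At this minimizer, $\sum_{i:\,b_i\in W}\pi_ib_ib_i^\top/(b_i^\top Gb_i)=\mu G^{-1}$ for a Lagrange multiplier $\mu$. With $T=G^{1/2}$ this reads $\sum\pi_iv_iv_i^\top=\mu I_r$. Taking traces gives $\mu=\rho$. $\square$

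The next lemma gives the required sample size, but not yet the sharp exponent.

**Lemma 2** *Let $\pi_i\ge0$, $i\in V$, have sum $w>0$. There is an $\alpha\in H(V)$ such that, for every even $m\ge2$ and every distribution $q$ on $I$ with $q_i\ge\pi_i$ for all $i\in V$,*

$$q^m[\alpha\notin H(\omega)]\le18d\exp\Big(-\frac{mw}{44d}\Big).$$

*Proof* Apply Lemma 1 to the vectors $b_i=(a_i,1)$ with $\pi_i>0$, and let $U$ index those that lie in $W$. Define a random vector $v$ by drawing $i$ from $q$. If $i\in U$, set $v=v_i$ with probability $\pi_i/q_i$. In all other cases set $v=0$. Then

$$\|v\|_2\le1,\qquad\mathbb E[vv^\top]=\rho I_r,\qquad\mathbb P[v\ne0]=\rho r.$$

The mean $\bar v=\sum_{i\in U}\pi_iv_i$ does not depend on $q$. Since $T^{-1}\bar v$ is a positive combination of the $b_i$, it is a positive multiple of $(\alpha,1)$ for some $\alpha\in H(V)$. If $\bar v$ is a nonnegative combination of the sampled vectors $v$, then applying $T^{-1}$ shows that $\alpha\in H(\omega)$.

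Split the sampled vectors into two halves $y_1,\dots,y_k$ and $z_1,\dots,z_k$, where $k=m/2$, with averages $\bar y$ and $\bar z$. We use each half to correct the sampling error of the other.

Let $\Sigma=\frac1k\sum_jy_jy_j^\top$. Consider independent positive semidefinite $r\times r$ matrices of norm at most one whose sum has mean $\mu I_r$. The matrix Chernoff inequality [22] states that their sum has an eigenvalue at most $\mu/2$ with probability at most $re^{-\mu/8}$. Thus $\Sigma\succeq(\rho/2)I_r$ except with probability $re^{-k\rho/8}$.

Condition on a first half with this property, and define

$$g_j=\Sigma^{-1}y_j,\qquad t_j=g_j^\top(\bar v-\bar z).$$

Then

$$\frac1k\sum_jt_jy_j=\bar v-\bar z.\tag{5}$$

Since $\|g_j\|_2\le2/\rho$, the variables $g_j^\top(z_l-\bar v)$, $l\in[k]$, are independent and centered, are at most $B=4/\rho$, and have variance at most $\sigma^2=4/\rho$. Bernstein's inequality gives

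$$\mathbb P[t_j<-1]\le\exp\Big(-\frac{k}{2\sigma^2+2B/3}\Big)\le e^{-k\rho/11}.$$

We have $t_j=0$ when $y_j=0$, and the expected number of nonzero $y_j$ is $k\rho r$. Hence (5) holds with all $t_j\ge-1$, except with probability at most

$$re^{-k\rho/8}+k\rho r\,e^{-k\rho/11}\le r(1+k\rho)e^{-k\rho/11}\le9re^{-k\rho/22}.$$

By symmetry, and with the same failure bound, there are $t'_j\ge-1$ with $\frac1k\sum_jt'_jz_j=\bar v-\bar y$. When both representations exist,

$$2\bar v=\frac1k\sum_j(1+t_j)y_j+\frac1k\sum_j(1+t'_j)z_j$$

is a nonnegative combination. The bound follows from $r\le d$ and $\rho\ge w/d$. $\square$

We next make the choice of $\alpha$ stable under changes of the distribution. Let $D(q\|p)=\sum_iq_i\ln(q_i/p_i)$ denote relative entropy.

**Lemma 3** *Let $\gamma\in(0,1/2)$ and let $m\ge2$ be even. There is an $\alpha\in H(V)$ such that every distribution $q$ with $D(q\|p)\le(1-\gamma)\nu/d$ satisfies*

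$$q^m[\alpha\notin H(\omega)]\le18d^2\exp\Big(-\frac{m\gamma^2\nu}{176d}\Big).$$

*Proof* Call such a distribution admissible. Put $\zeta=18d\exp(-m\gamma^2\nu/(176d))$ and

$$C(q)=\{\alpha\in H(V):\ q^m[\alpha\notin H(\omega)]\le\zeta\}.$$

This set is compact, since it is a finite union of intersections of polytopes.

*Claim:* For any admissible $q^{(1)},\dots,q^{(d)}$, the sets $C(q^{(l)})$ have a common point.

*Proof* We have $D(q\|p)=\sum_ip_i\phi(q_i/p_i)$, where $\phi(t)=t\ln t-t+1\ge(1-\sqrt t)^2$. In particular, $\phi(t)\ge\max\{0,1-2\sqrt t\}$. Put $\pi_i=\min_lq_i^{(l)}$. For each $i\in V$, keep only the term of an index $l$ attaining this minimum. This gives

$$\nu-2\sum_{i\in V}\sqrt{p_i\pi_i}\le\sum_{l=1}^dD(q^{(l)}\|p)\le(1-\gamma)\nu.$$

By the Cauchy–Schwarz inequality, $\sum_{i\in V}\pi_i\ge\gamma^2\nu/4$. The point given by Lemma 2 for these weights lies in all $d$ sets. $\diamond$

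By Helly's theorem for compact convex sets in $\mathbb R^n$, some $\alpha$ lies in $\mathrm{conv}(C(q))$ for every admissible $q$. For a given $q$, write $\alpha$ as a convex combination of at most $d$ points of $C(q)$. If $H(\omega)$ contains all of them, it contains $\alpha$. Hence $q^m[\alpha\notin H(\omega)]\le d\zeta$. $\square$

We can now prove the main geometric result.

**Theorem 1** *Let $\gamma\in(0,1/2)$, and let $\kappa$ be an integer with $\kappa\ge10^7\gamma^{-6}d\ln d/\nu$. There is an $\alpha\in H(V)$ such that*

$$p^\kappa[\alpha\notin H(\omega)]\le\exp\Big(-(1-2\gamma)\frac{\kappa\nu}{d}\Big).$$

*Proof* Put $h=(1-\gamma)\nu/d$ and $\beta=\gamma^2\nu/(352d)$. Let $m$ be the least even integer with $\beta m\ge\ln(18d^2)$, and take $\alpha$ from Lemma 3. Then

$$q^m[\alpha\notin H(\omega)]\le e^{-\beta m}\quad\text{whenever }D(q\|p)\le h.\tag{6}$$

Since $d\ge2$, we have $m\le14\ln d/\beta$. Therefore

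$$J:=\lfloor\gamma\kappa/(2m)\rfloor\ge1000\gamma^{-3}.\tag{7}$$

As $(1-\gamma)^2\ge1-2\gamma$, it suffices to bound the probability by $e^{-(1-\gamma)h\kappa}$. Suppose that it is larger. Let $(i_1,\dots,i_\kappa)$ have the law $p^\kappa$ conditioned on $\alpha\notin H(\omega)$. This law is exchangeable, and its relative entropy with respect to $p^\kappa$ is less than $(1-\gamma)h\kappa$.

(i) We first find $m$ consecutive draws that are nearly independent given the earlier ones. For $0\le j<\kappa$, let $Q_j$ be the conditional law of $i_{j+1}$ given $i_1,\dots,i_j$, and put $k_j=\mathbb E\,D(Q_j\|p)\ge0$. The chain rule gives

$$\sum_{j=0}^{\kappa-1}k_j<(1-\gamma)h\kappa.$$

By exchangeability, $Q_j=\mathbb E[Q_{j+1}\mid i_1,\dots,i_j]$. Convexity of relative entropy then shows that $k_j$ is nondecreasing. Consequently,

$$k_j\le\frac{(1-\gamma)h\kappa}{\kappa-j}\le(1-\gamma/2)h\quad\text{for }j\le\gamma\kappa/2.\tag{8}$$

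Since $Jm\le\gamma\kappa/2$, some $j\in\{0,m,\dots,(J-1)m\}$ satisfies $k_{j+m}-k_j\le h/J$. Fix this $j$, and let $\mu$ be the conditional law of $(i_{j+1},\dots,i_{j+m})$ given $i_1,\dots,i_j$. All marginals of $\mu$ equal $Q_j$, so

$$D(\mu\|p^m)=D(\mu\|Q_j^m)+mD(Q_j\|p).$$

Taking expectations and using the chain rule again, we obtain

$$\mathbb E\,D(\mu\|Q_j^m)=\sum_{l=0}^{m-1}(k_{j+l}-k_j)\le\frac{mh}{J}.\tag{9}$$

(ii) We now bound the same quantity from below. The hull of the whole sequence misses $\alpha$, so the hull of every subsequence does too. Thus $\mu$ is supported on the event $\alpha\notin H(\omega)$, and Jensen's inequality gives

$$D(\mu\|Q_j^m)\ge-\ln Q_j^m[\alpha\notin H(\omega)].$$

By (8) and Markov's inequality, $D(Q_j\|p)\le h$ with probability at least $\gamma/2$. Together with (6), this yields

$$\mathbb E\,D(\mu\|Q_j^m)\ge\gamma\beta m/2.$$

Comparing with (9) gives $J\le2h/(\gamma\beta)\le704\gamma^{-3}$, which contradicts (7). $\square$

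The exponent is nearly optimal when $\nu/d$ is small. Let the $a_i$ be the vertices of an $n$-simplex, each of mass $\nu/d$. Every point of the simplex needs some particular vertex to be drawn, so it is missed with probability at least $(1-\nu/d)^\kappa$.

## 4 A polynomial size relaxation

### 4.1 Designs of scenario groups

For a group $\omega\subseteq[N]$, let $\mathcal X^\omega=S\cap\bigcap_{i\in\omega}\mathcal X^i$. An array of groups $\omega_{sl}$, with $s\in[L]$ and $l\in[M]$, defines the convex set

$$R=\bigcap_{s\in[L]}\mathrm{conv}\Big[\bigcup_{l\in[M]}\mathcal X^{\omega_{sl}}\Big].\tag{10}$$

**Definition 1** The array is an *$(\epsilon,\Lambda)$-design* if it has the following two properties.

- **(D1)** For every $s\in[L]$ and every $B\subseteq[N]$ with $p(B)\le\epsilon$, some $\omega_{sl}$ is disjoint from $B$.
- **(D2)** For every $V\subseteq[N]$ with $p(V)>\Lambda\epsilon$ and all vectors $a_i\in\mathbb R^n$, $i\in V$, some $s\in[L]$ satisfies $\bigcap_{l\in[M]}H(\omega_{sl})\ne\emptyset$.

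Property (D1) says that each row is a partial covering by groups in the sense of [24], except that our groups may have unequal sizes. The definition involves neither $S$ nor the scenario sets.

**Proposition 2** *For every $(\epsilon,\Lambda)$-design, $\mathrm{conv}(X_\epsilon)\subseteq R\subseteq X_{\Lambda\epsilon}$.*

*Proof* If $x\in X_\epsilon$, apply (D1) to the set of scenarios that $x$ violates. Every row has a group that $x$ satisfies, so $x\in R$. The first inclusion follows by convexity.

Clearly $R\subseteq S$. Let $x\in S$ have risk greater than $\Lambda\epsilon$, let $V$ be the set of scenarios it violates, and choose the $a_i$ as in (4). By (D2), there are a row $s$ and a vector $\alpha$ lying in every $H(\omega_{sl})$. The inequality $\alpha^\top(y-x)\ge1$ holds on every $\mathcal X^{\omega_{sl}}$ in that row, and hence on $R$. It fails at $y=x$. $\square$

Property (D2) concerns infinitely many vector configurations. To reduce them to finitely many, we use the following sign pattern bound [18, Theorem 6.2.1]. If $t\ge\ell$, then $t$ real polynomials of degree at most $k\ge1$ in $\ell$ variables realize at most $(50kt/\ell)^\ell$ sign vectors in $\{-,0,+\}^t$. The case $\ell=1$ follows by counting roots.

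**Lemma 4** *As $V\subseteq[N]$, the vectors $a_i$ and $\alpha\in\mathbb R^n$ vary, the number of distinct families $\mathcal W=\{\omega\subseteq[N]:\alpha\in H(\omega)\}$ is at most*

$$\Gamma:=2^N\big(50(N+1)^n\big)^{nN}.$$

*Proof* Form the $n\times N$ matrix with columns $a_i-\alpha$ for $i\in V$ and zero columns otherwise. Consider a nonnegative linear dependence of minimal support. It shows that $\alpha\in H(\omega)$ exactly when $\omega\cap V$ indexes a set of columns containing a minimal dependent set whose dependence has coefficients of one sign.

Linear dependence is determined by which square minors vanish. By Cramer's rule, the signs of the coefficients are determined by the signs of the minors. Thus $V$ and the signs of all square minors determine $\mathcal W$. There are between $nN$ and $(N+1)^n$ such minors, each of degree at most $n$ in $nN$ variables. The sign pattern bound completes the proof. $\square$

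For a failure probability $\eta\in(0,1/2]$, put

$$L=\lceil\log_2(2\Gamma/\eta)\rceil=O\big(n^2N\ln(2N)+\ln(1/\eta)\big),\qquad\bar N=N+\ln(2L/\eta).$$

**Theorem 2** *In each of the following cases, an $L\times M$ array of independent random groups is an $(\epsilon,\Lambda)$-design with probability at least $1-\eta$:*

*(i) $\Lambda=(1+\delta)d$ with $\delta\in(0,1]$, and $M\le(d\bar N)^{O(\delta^{-6})}$;*

*(ii) $\Lambda=100d$, and $M=O(d\bar N^2)$.*

*The number $M$ and the distribution of the groups are specified in the proof.*

*Proof* Let $\gamma=\delta/10$ in case (i) and $\gamma=1/10$ in case (ii). We first rescale the probabilities and add a dummy scenario $0$:

$$\epsilon_0=\frac{\gamma}{2\Lambda N},\qquad p'_i=\epsilon_0\min\{p_i/\epsilon,\,2\Lambda\}\quad(i\in[N]),\qquad p'_0=1-\sum_{i\in[N]}p'_i>0.$$

For subsets of $[N]$, the inequality $p(B)\le\epsilon$ implies $p'(B)\le\epsilon_0$, and $p(V)>\Lambda\epsilon$ implies $p'(V)>\Lambda\epsilon_0$. Since $\epsilon_0\le\gamma/4$, we also have $1-\epsilon_0\ge e^{-(1+\gamma)\epsilon_0}$.

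In case (i), let $\kappa=\lceil10^7\gamma^{-6}\ln(4d\bar N)/\epsilon_0\rceil$. In case (ii), let $\kappa$ be the least even integer with $1.1\,\epsilon_0\kappa\ge\ln(72d\bar N)$. Choose an integer $M$ with

$$\bar Ne^{(1+\gamma)\epsilon_0\kappa}\le M\le2\bar Ne^{(1+\gamma)\epsilon_0\kappa}.$$

It satisfies the stated bound in each case. Each group is the set of nonzero indices among $\kappa$ independent draws from $p'$.

*Property (D1).* Fix a row and a set $B$ with $p(B)\le\epsilon$. A group avoids $B$ with probability at least $(1-\epsilon_0)^\kappa\ge\bar N/M$. Thus no group in the row avoids $B$ with probability at most $e^{-\bar N}$. By a union bound, (D1) fails with probability at most $L2^Ne^{-\bar N}\le\eta/2$.

*Property (D2).* Call a family $\mathcal W$ from Lemma 4 *large* if a random group lies outside it with probability at most $1/(2M)$. All groups in a given row lie in a given large family with probability at least $1/2$. The rows are independent. Hence, except with probability $\Gamma2^{-L}\le\eta/2$, every large family contains an entire row.

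It remains to show that every $V$ and $(a_i)$ in (D2) admit an $\alpha$ whose family is large. Note that $p'(V)>\Lambda\epsilon_0$.

In case (i), Theorem 1 applies to $p'$. Since $(1-2\gamma)(1+10\gamma)\ge1+6\gamma$, it gives an $\alpha$ with

$$M\,\mathbb P[\alpha\notin H(\omega)]\le Me^{-(1+6\gamma)\epsilon_0\kappa}\le2\bar Ne^{-5\gamma\epsilon_0\kappa}\le\tfrac12.$$

In case (ii), Lemma 2 with $q=p'$ and $\pi_i=p'_i$ gives an $\alpha$ with

$$M\,\mathbb P[\alpha\notin H(\omega)]\le18dMe^{-2.2\epsilon_0\kappa}\le36d\bar Ne^{-1.1\epsilon_0\kappa}\le\tfrac12.\qquad\square$$

### 4.2 The formulation

Put $\mathcal X^0=S$, and for $i=0,\dots,N$ define the closed convex cone

$$\mathcal K_i=\{(\lambda y,\lambda):y\in\mathcal X^i,\ \lambda>0\}\cup\{0\}.$$

By the standard description of the convex hull of a union [3, 5], a point $x$ lies in the set (10) exactly when there are $(y_{sl},\lambda_{sl})$ satisfying

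$$\begin{aligned}
&\sum_{l\in[M]}(y_{sl},\lambda_{sl})=(x,1), && s\in[L],\\
&(y_{sl},\lambda_{sl})\in\mathcal K_i, && s\in[L],\ l\in[M],\ i\in\omega_{sl}\cup\{0\}.
\end{aligned}\tag{11}$$

This system has at most $(N+1)LM$ copies of the homogenized constraints. If $S=\{x:A^0x\ge b^0\}$ and $\mathcal X^i=\{x\in S:A^ix\ge b^i\}$, the cone constraints become $\lambda_{sl}\ge0$ and $A^iy_{sl}\ge\lambda_{sl}b^i$ for $i\in\omega_{sl}\cup\{0\}$.

**Theorem 3** *Fix a rational $\delta\in(0,1]$. Under the assumptions of Section 1, the construction above gives a system (11) with a number of constraint copies polynomial in $n$, $N$ and $\ln(1/\eta)$. With probability at least $1-\eta$, its projection $R$ satisfies*

$$\mathrm{conv}(X_\epsilon)\subseteq R\subseteq X_{(1+\delta)(n+1)\epsilon},$$

*simultaneously for all choices of $S$ and the scenario sets. For rational $p$, $\epsilon$ and $\eta$, the groups are generated in expected polynomial time. If $S$ and the scenario sets are polyhedra, the system is linear.*

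*Proof* Combine Theorem 2(i), Proposition 2 and (11). The construction makes $LM\kappa$ draws from the rational distribution $p'$. For fixed $\delta$ we have $1/\epsilon_0=O(nN)$, so this number is polynomial. $\square$

Applying the theorem at level $\epsilon/((1+\delta)(n+1))$ gives a safe approximation of $X_\epsilon$ that retains every point feasible at the smaller level. This reading is meaningful for every $\epsilon\in(0,1)$.

## 5 Extensions

### 5.1 Integer variables and separation

**Corollary 1** *Let $R$ be given by an $(\epsilon,\Lambda)$-design.*

*(i) For any $T\subseteq\mathbb R^n$ and any objective $f$, every minimizer $\hat x$ of $f$ over $R\cap T$ satisfies*

$$f(\hat x)\le\inf\{f(x):x\in X_\epsilon\cap T\},\qquad\nu(\hat x)\le\Lambda\epsilon.$$

*(ii) For rational polyhedral data, every rational point of $S$ with risk greater than $\Lambda\epsilon$ can be separated from $\mathrm{conv}(X_\epsilon)$ in time polynomial in the encoding lengths of the point and of (11).*

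*Proof* For (i), intersect the inclusions of Proposition 2 with $T$. For (ii), the linear system (11) is infeasible at the given point. A Farkas certificate yields an inequality that is valid for $R$ and cuts off the point. $\square$

Taking $T=\mathbb R^{n-\tau}\times\mathbb Z^\tau$ covers mixed integer convex CCPs on a compact domain. The original integer variables remain, but no binary scenario variables are introduced, and the factor does not depend on $\tau$.

### 5.2 Quantiles of convex losses

Let $f_1,\dots,f_N:\mathbb R^n\to\mathbb R$ be convex. For $\theta\in(0,1)$, the value-at-risk is

$$\mathrm{VaR}_\theta(x)=\min\{t:\ p(\{i:f_i(x)>t\})\le\theta\}.$$

Let $f_0$ be a constant lower bound for all $f_i$ on $S$. Given a design, let $F_s$ be the largest convex function on $S$ that lies below

$$\min_{l\in[M]}\ \max_{i\in\omega_{sl}\cup\{0\}}f_i,$$

and put $F=\max_sF_s$. This is the construction (10) applied to epigraphs.

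**Corollary 2** *For an $(\epsilon,\Lambda)$-design with $\Lambda\epsilon<1$, the convex function $F$ satisfies*

$$\mathrm{VaR}_{\Lambda\epsilon}(x)\le F(x)\le\mathrm{VaR}_\epsilon(x)\quad\text{for all }x\in S.$$

*Proof* The upper bound follows from (D1) with $B=\{i\in[N]:f_i(x)>\mathrm{VaR}_\epsilon(x)\}$.

For the lower bound, put $t=\mathrm{VaR}_{\Lambda\epsilon}(x)$ and $V=\{i\in[N]:f_i(x)\ge t\}$. Minimality of $t$ gives $p(V)>\Lambda\epsilon$. Let $a_i$ be a subgradient of $f_i$ at $x$. By (D2), there are a row $s$ and a vector $\alpha\in\bigcap_lH(\omega_{sl})$. Averaging the subgradient inequalities gives

$$\max_{i\in\omega_{sl}}f_i(y)\ge t+\alpha^\top(y-x)\quad\text{for all }y\text{ and }l.$$

The affine function on the right therefore lies below $F_s$, so $F_s(x)\ge t$. $\square$

### 5.3 General distributions

Now let $\boldsymbol\xi$ have an arbitrary distribution, with closed convex sets $\mathcal X(\xi)\subseteq S$, and put $\nu(x)=\mathbb P[x\notin\mathcal X(\boldsymbol\xi)]$. Assume that the events $\{\xi:x\notin\mathcal X(\xi)\}$, $x\in S$, have VC dimension at most $\Delta\ge1$ and satisfy the usual measurability conditions.

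This holds for $\mathcal X(\xi)=\{x\in S:A(\xi)x\ge b(\xi)\}$ with $m$ rows. If $k\ge n$ realizations are shattered, the sign pattern bound gives $2^k\le(50km/n)^n$. Hence we may take $\Delta=O(n\ln(2m))$.

**Corollary 3** *Fix a rational $\delta\in(0,1]$, and let $\epsilon,\eta\le1/2$. Under the assumptions of this subsection, a sample of size*

$$N=O\Big(\frac{\Delta\ln(1/\epsilon)+\ln(1/\eta)}{\delta^2\epsilon}\Big)$$

*yields a system (11) whose projection satisfies $X_\epsilon\subseteq R\subseteq X_{(1+\delta)(n+1)\epsilon}$ with probability at least $1-\eta$. The number of constraint copies is polynomial in $n$, $\Delta$, $1/\epsilon$ and $\ln(1/\eta)$. For linear chance constraints over a polytope, the system is linear.*

*Proof* Put $\gamma=\delta/5$, and let $\hat\nu$ be the empirical risk of $N$ independent samples. By the relative approximation theorem [11, 14], the stated sample size ensures, with probability at least $1-\eta/2$, that

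$$|\hat\nu(x)-\nu(x)|\le\gamma\max\{\nu(x),\epsilon\}\quad\text{for all }x\in S.$$

Apply Theorem 3 to the sample with level $(1+\gamma)\epsilon$, accuracy $\gamma$ and failure probability $\eta/2$. If $\nu(x)\le\epsilon$, then $\hat\nu(x)\le(1+\gamma)\epsilon$, so $x\in R$. If $x\in R$ and $\nu(x)>\epsilon$, then

$$\nu(x)\le\frac{\hat\nu(x)}{1-\gamma}\le\frac{(1+\gamma)^2}{1-\gamma}\,d\epsilon\le(1+\delta)d\epsilon.\qquad\square$$

## 6 Conclusion

For convex chance constraints with finite support on a compact convex domain, requiring a convex approximation costs a factor $n+1$ in the risk level in the worst case. We showed that also requiring polynomial size costs only a further factor $1+\delta$, for any fixed $\delta>0$. Scenario grouping achieves this guarantee, whereas a fixed number of ungrouped quantile closures does not.

The result is theoretical: the constants are large, and we report no computations. We leave open whether the factor $n+1$ can be attained exactly in polynomial size, whether the size can be made polynomial in $1/\delta$, and whether designs can be constructed deterministically in polynomial time. It would also be useful to test single rows of (10), with small groups, as cut generating programs.
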